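# Goodness-of-fit testing of a survival function under multiplicative censoring without regularity assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive random variable is observed after multiplication by an independent uniform error. We test whether its law equals a prescribed one, with separation measured by a weighted $\mathbb L^2$-distance of survival functions. The alternative contains all laws satisfying one moment bound. For every null law and every sample size we determine the minimax radius of testing, up to constants that do not depend on the null. The squared radius lies between the orders $\sqrt{\log n}/n$ and $n^{-4/5}$. It has order $n^{-4/5}$ if and only if the null has an absolutely continuous component, and fractal nulls produce all intermediate exponents. Equivalently, we obtain the local minimax radius for testing an arbitrary monotone density against monotone alternatives.

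## 1 Introduction

This work concerns the law $\mu$ of a positive random variable $X$ that is subject to multiplicative censoring. The data are $n$ independent copies of $Y=XU$, where $U$ is uniform on $(0,1)$ and independent of $X$. The density of $Y$ is
$$g(y)=\int_{(y,\infty)}x^{-1}\mu(dx).\tag{1.1}$$
Given a law $\mu_0$, the task is to decide between
$$H_0:\mu=\mu_0\qquad\text{and}\qquad H_1:\mu\ne\mu_0 .$$

The model goes back to Vardi (1989). Brenner Miguel, Comte and Johannes (2021) treat density estimation under general multiplicative errors by means of the Mellin transform. Deconvolution testing is studied by Butucea (2007) for additive errors and by Schluttenhofer and Johannes (2020) for circular errors. For multiplicative errors, Johannes and Neubert (2025) derive upper bounds on the radius of testing over Mellin–Sobolev classes. One of their distances compares survival functions. For this distance, uniform errors and regularity $s>0$, their squared radius is $n^{-4(s+1)/(4s+5)}$.

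Survival functions can be compared whether or not the laws have densities. We therefore ask what the radius becomes when the regularity assumption is removed altogether. A general law only has regularity below $-1/2$, where the formula above would suggest $n^{-2/3}$. We show that the radius is always smaller than this, and that it is given by an explicit functional of the null. The reason is that $\mu-\mu_0$ cannot oscillate where $\mu_0$ has no mass to give away.

Null-dependent radii are known for multinomials (Valiant and Valiant, 2017) and for Hölder densities (Balakrishnan and Wasserman, 2019; Chhor and Carpentier, 2021). Since (1.1) describes all non-increasing densities, testing under monotonicity is closer to our problem. Diakonikolas, Kane and Nikishkin (2015) give worst-case bounds in total variation. In the Gaussian sequence model, Wei, Wainwright and Guntuboyina (2019) find the sharp radius for a constant null against the monotone cone. For other nulls they give an upper bound in terms of the number of constant pieces. Han, Sen and Shen (2022) describe the power of the likelihood ratio test at a general null. We know of no earlier matching bounds for an arbitrary monotone null.

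The local resolution used below is the one familiar from monotone estimation (Birgé, 1989; Cator, 2011). Our lower bounds follow the mixture method (Baraud, 2002; Ingster and Suslina, 2003). One of the priors is a multiplicative cascade in the sense of Kahane and Peyrière (1976), tuned to have a prescribed covariance.

Section 2 states the main result and defines the test statistic, whose moments are bounded in Section 3. Sections 4 and 5 prove the upper and the lower bound. Section 6 evaluates the radius, and Section 7 comments on other errors.

## 2 Methodology

**Multiplicative censoring.** Fix $c>1/2$ with $c\neq1$, and put $b=2c-1$. Write $\nu(dx)=x^{-1}\mu(dx)$, so that $g(y)=\nu((y,\infty))$. Every non-increasing right-continuous density on $(0,\infty)$ arises in this way. Let
$$m(\mu)=\mathbb E X^{2(c-1)}=\int x^b\,d\nu=b\int y^{b-1}g(y)\,dy,\qquad \mathcal D_v=\{\mu:m(\mu)\le v\},$$
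and $\|h\|^2=\int_0^\infty h^2y^b\,dy$. The index $0$ marks the objects belonging to $\mu_0$.

**Assumption 1.** Let $\gamma\in(0,1)$, $n\ge2$ and $m(\mu_0)\le v/2$.

Unless stated otherwise, constants $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $c$ and $\gamma$. For $\mu\in\mathcal D_v$ we have
$$yg(y)\le1,\qquad y^bg(y)\le v,\qquad \|g\|^2\le v,\qquad \sum_{k\in\mathbb Z}2^{kb}g(2^k)\lesssim v.\tag{2.1}$$

**Mellin transform.** Put $z=c+2\pi\iota t$ and $\mathcal M_c[\mu](t)=\mathbb EX^{z-1}$, and let $S$ be the survival function of $\mu$. Fubini's theorem gives
$$\int y^{z-1}g\,dy=\frac{\mathcal M_c[\mu](t)}{z},\qquad \int y^{z-2}(S-S_0)\,dy=\frac{\mathcal M_c[\mu-\mu_0](t)}{z-1}.$$
Since $|z|\asymp|z-1|$, Plancherel's identity yields
$$q^2(\mu-\mu_0):=\int\frac{|\mathcal M_c[\mu-\mu_0](t)|^2}{(c-1)^2+4\pi^2t^2}\,dt=\int(S-S_0)^2y^{2c-3}\,dy\asymp\|g-g_0\|^2.\tag{2.2}$$
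This is the functional in Illustration 2.1(ii) of Johannes and Neubert (2025). For $c=3/2$ it is the squared $\mathbb L^2$-distance of survival functions, and $\mathcal D_v$ consists of all laws with mean at most $v$.

**Goodness-of-fit testing task.** The risk of a test $\Delta$ is
$$\mathcal R(\Delta\,|\,\rho^2)=\mathbb P_{\mu_0}(\Delta=1)+\sup\{\mathbb P_\mu(\Delta=0):\mu\in\mathcal D_v,\ q^2(\mu-\mu_0)\ge\rho^2\}.$$
The squared minimax radius is $\rho_n^2=\inf\{\rho^2:\inf_\Delta\mathcal R(\Delta\,|\,\rho^2)\le\gamma\}$. It is finite by (2.1).

**Local resolution.** Call an interval $K=(l,r)\subset(0,\infty)$ *quiet* if
$$r\le2l\qquad\text{and}\qquad n|K|\,\nu_0(K)^2\le g_0(l).$$
Subintervals of quiet intervals are quiet, because $\nu_0(K)$ and $\nu_0(K)/g_0(l)=1-g_0(r-)/g_0(l)$ both increase with $K$. Define
$$\lambda(y)=\sup\{t:(y-t,y+t)\text{ is quiet}\},\qquad \Lambda_n=\frac1n\Big(\int_0^\infty\frac{y^{2b}g_0(y)^2}{\lambda(y)}\,dy\Big)^{1/2}.$$

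**Partitions.** For an interval $I$ with endpoints $l<r$ put $\omega_I=r^b$. Let $I^-$ and $I^+$ be its left and right neighbours of the same length, and let $3I=(l-|I|,r+|I|)$. We write $\bar h_I$ for the mean of $h$ on $I$. We write $H_I(h)$ for the integral of $h$ over the left half of $I$ minus its integral over the right half. Thus $H_I(g)=\int_I\operatorname{dist}(x,\partial I)\,\nu(dx)$.

A *partition* $\mathcal P$ consists of the open intervals, called cells, between consecutive points of a locally finite set of knots in $(0,\infty)$. We require $|I|\le l/4$ for all cells. With $a_I=\omega_I\,g_0(l-|I|)$ and $J_I=\nu_0(3I)$, put
$$V(\mathcal P)=\frac1n\Big(\sum_{I\in\mathcal P}a_I^2\Big)^{1/2},\qquad B(\mathcal P)=\sum_{I\in\mathcal P}\omega_IJ_IH_I(g_0),\qquad \Phi_n=\inf_{\mathcal P}\{V(\mathcal P)+B(\mathcal P)\}.$$

**Theorem 2.1** (Minimax radius for every null). *Under Assumption 1,*
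$$\rho_n^2\asymp\frac vn+\Lambda_n+\Phi_n,$$
*with constants depending only on $c$ and $\gamma$.*

The three terms come from a single outlying atom, from a few one-sided displacements of mass, and from many small exchanges of mass. The theorem follows from Propositions 4.1 and 5.3.

**A coarse partition.** We have $0<\lambda(y)\le y/3$. Moreover $\lambda$ is $1$-Lipschitz, since quietness passes to subintervals. Hence $y\mapsto y+\lambda(y)/100$ is an increasing bijection of $(0,\infty)$ without fixed points. Its orbit $(y_j)_{j\in\mathbb Z}$ through $1$ defines a partition $\mathcal P_0$ with cells $A_j=(y_j,y_{j+1})$. Put
$$\lambda_j=\lambda(y_j),\quad \hat A_j=(y_j-\lambda_j/4,\,y_j+\lambda_j/4),\quad z_j=g_0(y_j-\lambda_j/4),\quad \alpha_j=y_j^bz_j .$$
Each $\hat A_j$ is quiet. Call $j$ *flat* if $\nu_0(\hat A_j)<z_j/2$, and *steep* otherwise. For flat $j$ we have $z_j/2\le g_0\le z_j$ on $\hat A_j$.

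**Lemma 2.2.** *The sum of $\alpha_j$ over all $j$ that are steep or satisfy $\lambda_j>y_j/6$ is at most $Cv$. Moreover,*
$$v+nV(\mathcal P_0)\lesssim v+\Big(\sum_j\alpha_j^2\Big)^{1/2}\asymp v+n\Lambda_n.$$

*Proof.* On $\hat A_j$ we have $\lambda\asymp\lambda_j$, so these intervals have bounded overlap by Lemma A.1(ii). For steep $j$ we have $\alpha_j\le2y_j^b\nu_0(\hat A_j)$, and the sum is at most $Cv$. Each dyadic block $(2^k,2^{k+1}]$ contains boundedly many $y_j$ with $\lambda_j>y_j/6$, so (2.1) handles these indices. Finally, $a_{A_j}\lesssim\alpha_j$ and $\int_{A_j}y^{2b}g_0^2/\lambda\lesssim\alpha_j^2$. The last bound is reversible for flat $j$. ∎

**Test statistic.** Let $\mathcal P$ be a refinement of $\mathcal P_0$ with $V(\mathcal P)+B(\mathcal P)<\infty$. Then $3I$ is quiet for each cell $I$. Call $I$ *long* if $|I|\ge\omega_I/(nv)$, and *short* otherwise.

Short cells are replaced by bins. Put $\ell_k=2^{kb}/(nv)$. If $\ell_k\le2^k$, cut the block $(2^k,2^{k+1})$ into equal *bins* of length in $[\ell_k,2\ell_k]$. Otherwise call the block *remote*. A short cell meets boundedly many bins.

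Let $\mathcal K$ be the list, with multiplicities, of the intervals $I^-,I,I^+$ for long $I$ and of the bins that meet a short cell. Let $\phi=\omega_IJ_I$ on the left half and $\phi=-\omega_IJ_I$ on the right half of each long cell, and $\phi=0$ elsewhere. For $h=g-g_0$, the functionals
$$T(h)=\sum_{K\in\mathcal K}\omega_K|K|\,\bar h_K^2,\qquad L(h)=\int\phi h=\sum_{I\text{ long}}\omega_IJ_IH_I(h)$$
have the unbiased estimators
$$\hat T=\frac1{n(n-1)}\sum_{i\ne j}\sum_{K\in\mathcal K}\frac{\omega_K}{|K|}\Big(\mathbb 1_K(Y_i)-\int_Kg_0\Big)\Big(\mathbb 1_K(Y_j)-\int_Kg_0\Big),\qquad \hat L=\frac1n\sum_i\phi(Y_i)-\int\phi g_0 .$$
Lemma A.1(i), applied to $fy^{b/2}$, shows that
$$T(f)\lesssim\|f\|^2\quad\text{for all }f.\tag{2.3}$$

## 3 Bounds for the moments of the test statistic

In this section $\mu\in\mathcal D_v$ and $h=g-g_0$. The first result replaces the usual bias bound over a regularity class.

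**Proposition 3.1** (Mean). *There is a constant $C_1$ such that*
$$\|h\|^2\le C_1T(h)+4L(h)+6B(\mathcal P)+Cv/n .$$

*Proof.* Let $I$ be long with midpoint $y_I$. By monotonicity, $\int_I|g-g(y_I)|=H_I(g)$ and $|g-g(y_I)|\le\nu(I)$ on $I$. Therefore
$$\int_I(g-\bar g_I)^2\le\nu(I)H_I(g),\qquad 0\le H_I(g)\le\nu(I)|I|/2 .$$
With $d_I=|\bar h_{I^-}|+|\bar h_{I^+}|$, monotonicity also gives
$$\nu(I)\le\bar g_{I^-}-\bar g_{I^+}\le J_I+d_I.$$
Distinguishing the cases $d_I\le J_I$ and $d_I>J_I$, we get $\int_I(g-\bar g_I)^2\le2J_IH_I(g)+2|I|d_I^2$. For $g_0$ the same integral is at most $J_IH_I(g_0)$. Hence
$$\int_Ih^2\le|I|\bar h_I^2+4|I|d_I^2+4J_IH_I(h)+6J_IH_I(g_0).$$
Multiply by $\omega_I$ and sum over the long cells.

Up to a null set, the rest of the half-line is covered by bins of $\mathcal K$ and by remote blocks. For a bin $K$ in block $k$,
$$\omega_K\int_K(g-\bar g_K)^2\lesssim\frac{(2^{kb}\nu(K))^2}{nv}.$$
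For a remote block,
$$\int_{2^k}^{2^{k+1}}g^2y^b\,dy\lesssim\frac{(2^{kb}g(2^k))^2}{nv}.$$
By $m(\mu)\le v$ and (2.1), both bounds sum to at most $Cv/n$. The same holds for $g_0$. The bin means of $h$ are accounted for in $T(h)$. ∎

**Proposition 3.2** (Variance). *We have*
$$\operatorname{Var}_\mu\hat T+\operatorname{Var}_\mu\hat L\lesssim V(\mathcal P)^2+\frac{v^2}{n^2}+\frac vn\|h\|^2 .$$

*Proof.* We first bound $\Sigma=\sum_{K\in\mathcal K}\omega_K|K|^{-1}\int_Kg^2y^b\,dy$, using $g^2\le2g_0^2+2h^2$.

If $K$ comes from a long cell $I$, then $\omega_Kg_0(\inf K)\lesssim a_I$. If $K$ is a bin meeting a short cell $I$, then $\omega_Kg_0(\inf K)\lesssim a_I+\omega_K\nu_0(K)$. So $g_0$ contributes at most $C(n^2V(\mathcal P)^2+v^2)$.

Every $K\in\mathcal K$ containing $y$ has $|K|\gtrsim y^b/(nv)$. By Lemma A.1(ii), there are boundedly many such $K$ in each dyadic range of lengths. Thus $\sum_K\omega_K|K|^{-1}\mathbb 1_K\lesssim nv$, and
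$$\Sigma\lesssim n^2V(\mathcal P)^2+v^2+nv\|h\|^2.\tag{3.1}$$

Put $u=\sum_K\omega_K\bar h_K\mathbb 1_K$. Hoeffding's decomposition gives
$$\operatorname{Var}\hat T\le\frac4n\int u^2g+\frac2{n(n-1)}\sum_{K,K'}\frac{\omega_K\omega_{K'}}{|K||K'|}\Big(\int_{K\cap K'}g\Big)^2.$$
The double sum equals $\sum_K\omega_K|K|^{-1}T(g\mathbb 1_K)$, which is at most $C\Sigma$ by (2.3). For every $f$ we have $\int uf\le T(h)^{1/2}T(f)^{1/2}\lesssim\|h\|\|f\|$. By duality and (2.1), $\int u^2g\le v\int u^2y^{-b}\lesssim v\|h\|^2$.

Finally, quietness of $3I$ gives $n\omega_IJ_I^2|I|\le a_I$. Hence
$$\operatorname{Var}\hat L\le\frac1n\sum_{I\text{ long}}\omega_I^2J_I^2|I|\bar g_I\le\frac1{n^2}\sum_{I\text{ long}}a_I\omega_I\bar g_I\lesssim V(\mathcal P)^2+\frac{\Sigma}{n^2}.$$
Now apply (3.1). ∎

## 4 Upper bound for the radius of testing

For a sufficiently large constant $C_2$, consider the test
$$\Delta_{\mathcal P}=\mathbb 1\big\{C_1\hat T+4\hat L\ge C_2(V(\mathcal P)+v/n)\big\}.$$
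The choice of $\mathcal P$ involves only $\mu_0$, $n$ and $c$, so no aggregation over tuning parameters is needed.

**Proposition 4.1** (Upper bound). *Let $r=v/n+V(\mathcal P)+B(\mathcal P)$. Then $\mathcal R(\Delta_{\mathcal P}\,|\,Cr)\le\gamma$. Consequently $\rho_n^2\lesssim v/n+\Lambda_n+\Phi_n$.*

*Proof.* Under the null the statistic is centred. Proposition 3.2 and Chebyshev's inequality bound the type I error by $\gamma/2$.

Suppose $\|h\|^2\ge Ar$ with $A$ large. By Proposition 3.1, the mean of the statistic exceeds the threshold by at least $\|h\|^2/2$. Its variance is at most $Cr\|h\|^2$. The type II error is therefore at most $C/A$, and (2.2) gives the first claim.

Now let $\mathcal P'$ be any partition, and let $\mathcal P$ be its common refinement with $\mathcal P_0$. The quantities $a_I$, $\omega_I$, $J_I$ and $\operatorname{dist}(x,\partial I)$ increase with $I$, so $B(\mathcal P)\le B(\mathcal P')$. Each cell of $\mathcal P$ shares its left endpoint with a cell of $\mathcal P'$ or $\mathcal P_0$ that contains it. Hence $V(\mathcal P)\le V(\mathcal P')+V(\mathcal P_0)$. Lemma 2.2 completes the proof. ∎

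## 5 Lower bound for the radius of testing

The lower bound rests on two families of priors, which are constructed in Appendix B.

**Lemma 5.1** (One-sided displacements). *We have $v+(\sum_j\alpha_j^2)^{1/2}\lesssim n\rho_n^2$.*

For the second family we use the two nested dyadic lattices
$$\big\{2^{-k}\big((0,1]+i+(-1)^k\theta\big):k,i\in\mathbb Z\big\},\qquad\theta\in\{0,1/3\}.$$
We recall the well-known one-third trick: any points $x\ne y$ lie in a common lattice interval $I$ with $|I|\le6|x-y|$. To see this, choose $k$ with $3|x-y|<2^{-k}\le6|x-y|$. Endpoints of the two lattices at level $k$ are at least $2^{-k}/3$ apart, so one of the lattices has no endpoint between $x$ and $y$. Since $|x-y|>|I|/8$, the two points lie in non-adjacent sixteenths of $I$.

A *box* is a triple $Q=(I,K,K')$. Here $I$ is a lattice interval contained in $\hat A_j$ for some flat $j$, and $K,K'$ are non-adjacent sixteenths of $I$, with $K$ on the left. Put
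$$E_Q=\omega_I|I|\,\nu_0(K)\nu_0(K'),\qquad a_Q=\omega_Ig_0(\inf I)\asymp\alpha_j .$$

**Lemma 5.2** (Exchanges of mass). *There is a constant $C_3$ with the following property. If finitely many numbers $t_Q\in[0,E_Q]$ satisfy $\sum_Q(nt_Q/a_Q)^2\le1$, then $\sum_Qt_Q\le C_3\rho_n^2$.*

**Proposition 5.3** (Lower bound). *We have $v/n+\Lambda_n+\Phi_n\lesssim\rho_n^2$.*

*Proof.* The first two terms are covered by Lemmas 2.2 and 5.1. It remains to construct a partition with $V+B\lesssim\rho_n^2$.

*Step 1.* Put $\delta=2C_3\rho_n^2>0$ and $t_Q=\min\{E_Q,\,a_Q^2/(n^2\delta)\}$. We claim that
$$\sum_Qt_Q\le\delta.\tag{5.1}$$
Otherwise there are finitely many $t'_Q\in[0,t_Q]$ with sum $\delta$. They satisfy $\sum(nt_Q'/a_Q)^2\le\sum t'_Q/\delta=1$. Lemma 5.2 then gives $\delta\le\delta/2$, a contradiction.

*Step 2.* For flat $j$ and an open interval $G\subset A_j$, put
$$\varepsilon_j=\frac{\alpha_j^2}{n^2\delta},\qquad\Gamma(G)=y_j^b\int_G\int_{3G}|x-y|\,\nu_0(dy)\,\nu_0(dx).$$
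Write $Q\sim G$ if the interval $I$ of the box $Q$ meets $G$ and $|I|\le12|G|$. Every lattice interval with these two properties lies in $\hat A_j$. The one-third trick therefore gives $\Gamma(G)\lesssim\sum_{Q\sim G}E_Q$. It follows that $\min\{\Gamma(G),\varepsilon_j\}\lesssim\sum_{Q\sim G}t_Q$.

A box is related to at most $14$ members of any family of disjoint intervals $G$. By (5.1), every such family satisfies
$$\sum_{j\text{ flat}}\ \sum_{G\subset A_j}\min\{\Gamma(G),\varepsilon_j\}\lesssim\delta.\tag{5.2}$$

*Step 3.* Cut each flat $A_j$ from left to right into maximal open intervals $G$ with $\Gamma(G)\le\varepsilon_j$. This is possible because $\Gamma$ is increasing and left-continuous in the right endpoint. The number $N_j$ of pieces is finite, since $\Gamma(G)\to0$ uniformly as $|G|\to0$.

By maximality, merging two consecutive pieces gives $\Gamma>\varepsilon_j$. Applying (5.2) to the pieces and to disjoint merged pairs, we obtain
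$$\sum_G\Gamma(G)\lesssim\delta,\qquad\sum_{j\text{ flat}}\lfloor N_j/2\rfloor\,\alpha_j^2\lesssim n^2\delta^2.\tag{5.3}$$

*Step 4.* For each piece $G$, let $x_G$ be a median of $\nu_0$ restricted to $3G$. Add it as a knot if it lies in $G$. For every $x$,
$$\int_{3G}|x-y|\,\nu_0(dy)\ge\tfrac12\nu_0(3G)\,|x-x_G| .$$
The resulting cells $I\subset G$ do not contain $x_G$. So $\operatorname{dist}(x,\partial I)\le|x-x_G|$ for $x\in I$, and
$$\sum_{I\subset G}\omega_IJ_IH_I(g_0)\lesssim\Gamma(G).$$

Keep each steep $A_j$ as a single cell. By quietness of $\hat A_j$, it contributes at most $C\alpha_j/n$ to $B$. For the partition $\mathcal P$ so obtained, (5.3) and Lemma 2.2 give
$$B(\mathcal P)\lesssim\delta+v/n,\qquad n^2V(\mathcal P)^2\lesssim\sum_j\alpha_j^2+n^2\delta^2 .$$
Lemma 5.1 completes the proof. ∎

## 6 Order of the radius of testing

Call $\mu_0$ *$d$-regular* if it has compact support in $(0,\infty)$ and $\mu_0((x-t,x+t))\asymp t^d$ for all $x$ in the support and all $t\le1$.

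**Corollary 6.1.** *Under Assumption 1, $\rho_n^2\lesssim v\,n^{-4/5}$ uniformly in $\mu_0$. For fixed $\mu_0$ and $v$, we have $\rho_n^2\gtrsim\sqrt{\log n}/n$. The orders in Table 1 hold. In the last two statements the constants may depend on $v$ and $\mu_0$, except that in the last row of the table they do not depend on $N$.*

| Null law $\mu_0$ | $\rho_n^2$ |
|---|---|
| with a non-zero absolutely continuous part | $n^{-4/5}$ |
| singular | $o(n^{-4/5})$ |
| $d$-regular, $0<d\le1$ | $n^{-(2+2d)/(2+3d)}$ |
| finitely supported | $\sqrt{\log n}/n$ |
| uniform on $\{1+i/N:1\le i\le N\}$ | $\min\{n^{-1}\sqrt{N(1+\log_+(n/N^3))},\ n^{-4/5}\}$ |

*Table 1: Order of the squared minimax radius of testing.*

The last row shows that neither main term of Theorem 2.1 can be omitted. The term $\Lambda_n$ dominates for $N\ll n^{1/3}$, and $\Phi_n$ dominates for $N\gg n^{1/3}$.

*Proof.* Put $\sigma_k=2^{kb}g_0(2^{k-1})$, so that $\sum_k\sigma_k\lesssim v$.

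*Upper bounds for $\Lambda_n$.* If $\lambda(y)<y/6$, choose a power of two $s\in(\lambda(y),2\lambda(y)]$. Then $(y-s,y+s)$ is not quiet, so $g_0(y)\le2ns\,\nu_0((y-s,y+s))^2$. Summing over the powers of two, we get
$$n^2\Lambda_n^2\lesssim v^2+\sum_s\frac1s\int_{y\ge3s}y^{2b}\min\big\{g_0(y),\,ns\,\nu_0((y-s,y+s))^2\big\}^2dy.\tag{6.1}$$
The squared minimum is at most $g_0^2$, and also at most $g_0^{3/2}\sqrt{ns}\,\nu_0((y-s,y+s))$. So block $k$ contributes at most
$$C\sigma_k^2\sum_s\min\Big\{2^k/s,\ \sqrt{ns\,g_0(2^{k-1})}\Big\}\lesssim\sigma_k^2n^{1/3}.$$
Hence $\Lambda_n\lesssim vn^{-5/6}$ for every null.

For a $d$-regular null, the $s$-neighbourhood of the support has length $O(s^{1-d})$. The sum in (6.1) is then of order at most
$$\sum_{s\lesssim1}s^{-d}\min\{1,ns^{1+2d}\}^2\lesssim n^{d/(1+2d)}\le n^{2d/(2+3d)}.$$
For a finitely supported null, the same sum with $d=0$ is $O(\log n)$. In the last row, the scales $s>1/N$ contribute $O(N)$. The other scales contribute at most
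$$CN\sum_{s\le1/N}\min\{1,ns/N^2\}^2\lesssim N(1+\log_+(n/N^3)).$$

*Upper bounds for $\Phi_n$.* Consider disjoint intervals $I$ with $|I|\le t$ and $\nu_0(I)\le p$. Since $\sum_I|I|\mathbb 1_{3I}\le4t$,
$$\sum_IJ_IH_I(g_0)\le p\sum_I|I|J_I\le4pt\,\nu_0\Big(\bigcup_I3I\Big).\tag{6.2}$$
Cut block $k$ into at most $5M$ cells with $t=2^k/(4M)$ and $p=g_0(2^k)/M$. By (2.1) and (6.2), its contribution to $V+B$ is at most $C\sigma_k(\sqrt M/n+M^{-2})$. The choice $M=\lceil n^{2/5}\rceil$ gives $\Phi_n\lesssim vn^{-4/5}$.

Let $\mu_0$ be singular, and fix $k_0$ and $\varepsilon>0$. The blocks with $|k|\le k_0$ contain a finite union $O$ of intervals, of total length at most $\varepsilon$, that carries all but $\varepsilon$ of their $\nu_0$-mass. With $M'=\lceil(\varepsilon n)^{2/5}\rceil$, use $(t,p)=(\varepsilon/M',1/M')$ on $O$. Use $(t,p)=(1/M',\varepsilon/M')$ on the rest of these blocks. For large $n$ this needs at most $C_{k_0}M'$ cells. Treating the other blocks as before, we obtain
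$$\limsup_n n^{4/5}\Phi_n\le C_{k_0}\varepsilon^{1/5}+C\sum_{|k|>k_0}\sigma_k .$$
Let $\varepsilon\to0$ and then $k_0\to\infty$.

In the remaining cases, start from the knots $2^k(1+i/4)$, $0\le i\le3$. For a $d$-regular null, add the endpoints of the $O(t^{-d})$ grid intervals of length $t$ that meet the support. This gives $V+B\lesssim t^{-d/2}/n+t^{1+d}$, and we take $t=n^{-2/(2+3d)}$. For a null with $N$ atoms, add the atoms as knots. This gives $B=0$ and $V\lesssim\sqrt N/n$.

*Lower bounds for $\Phi_n$.* Suppose that a non-zero measure $\nu_1\le\nu_0$ is carried by a compact set $E\subset\{g_0>0\}$. Suppose also that, for $x\in E$ and small $t$,
$$\nu_1((x-t,x+t))\lesssim t^d\lesssim\nu_0((x-t,x+t)).\tag{6.3}$$
If the closures of $M$ cells meet $E$, then $V\gtrsim\sqrt M/n$. For $t=M^{-1/d}/C$, half of the mass of $\nu_1$ lies at distance at least $t$ from the endpoints of these cells. The cells containing this mass have $J_I\gtrsim t^d$, so $B\gtrsim t^{1+d}$. Minimising over $M$ gives $\Phi_n\gtrsim n^{-(2+2d)/(2+3d)}$.

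For a $d$-regular null, (6.3) holds on the part of the support below a median. For a null with an absolutely continuous part, it holds with $d=1$ on a suitable compact set, by Lebesgue's differentiation theorem. In the last row, with $N\ge2$, it holds on the first $\lfloor N/2\rfloor$ atoms with $d=1$ and $t\ge1/N$. The argument then applies whenever $M\le N/C$, and gives $\Phi_n\gtrsim\min\{\sqrt N/n,n^{-4/5}\}$.

*Lower bounds for $\Lambda_n$.* Take a compact interval $[l,r]$ with $\nu_0([l,r])>0$ and $g_0(r-)>0$. Repeated bisection, always keeping a heavier closed half, yields a point $x\in[l,r]$ with $\nu_0((x-t,x+t))\gtrsim t$ for small $t$. Then $\lambda(x-t)\le2t$ for $Cn^{-1/3}\le t\le1/C$. Hence $n^2\Lambda_n^2\gtrsim\log n$ for large $n$.

In the last row, $\lambda(x-t)\le2t$ for every atom $x$ and $N^2/n<t<1/N$. The first $\lceil N/2\rceil$ atoms give $n^2\Lambda_n^2\gtrsim N\log_+(n/N^3)$. Theorem 2.1 now yields all the claims. ∎

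## 7 Other error densities

Theorem 2.1 transfers to the Pareto error density $x^{-2}\mathbb 1_{(1,\infty)}(x)$ for $c<3/2$, $c\ne1$. It suffices to pass to $1/Y$ and replace $c$ by $2-c$.

For general errors we do not obtain the exact radius. The regularity assumption on the alternative can nevertheless be dropped when $\mu_0$ has a density $f_0$ with $\|f_0\|<\infty$. Let $w^2(t)=(1+t^2)^a$ with $a<-1/2$. Write $q_w^2$ and $q_{w,k}^2$ for the integral of $|\mathcal M_c[\mu-\mu_0]|^2w^2$ over $\mathbb R$ and over $[-k,k]$, respectively.

**Proposition 7.1.** *If $\mathcal M_c[\mu](0)$ and $\mathcal M_c[\mu_0](0)$ are finite and $k\ge1$, then $q_w^2\le C_a(q_{w,k}^2+k^{2a}\|f_0\|^2)$.*

*Proof.* We use Wiener's argument (see Shapiro, 1975). The function $F=|\mathcal M_c[\mu]|^2$ is the Fourier transform of a positive measure. The triangle function $\vartheta(t)=(1-|t|/k)_+$ has a non-negative Fourier transform. Hence $\int F\,\vartheta(\cdot-t_0)\le\int F\vartheta$ for all $t_0$. So the integral of $F$ over any interval of length $k$ is at most $2\int_{-k}^kF$. Summing over such intervals gives
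$$\int_{|t|>k}Fw^2\le C_ak^{2a}\int_{-k}^kF\le C_a'\big(q_{w,k}^2+k^{2a}\|f_0\|^2\big).$$
The tail integral of $|\mathcal M_c[\mu_0]|^2w^2$ is at most $k^{2a}\|f_0\|^2$. ∎

This inequality can replace the bias bound in Proposition 4.1 of Johannes and Neubert (2025), which is the only place where that proof uses the regularity class.

## Appendix

### A Auxiliary results

**Lemma A.1.** *Let $\mathcal I$ be a family of disjoint bounded intervals. For $I\in\mathcal I$, let $K_I$ be an interval with $|K_I|\ge|I|$ that is contained in the concentric dilate $\kappa I$.*

*(i) For every $f$, $\sum_I|K_I|^{-1}(\int_{K_I}|f|)^2\le C_\kappa\int f^2$.*

*(ii) An interval of length at most $2s$ meets at most $C_\kappa$ of the $K_I$ with $s\le|K_I|<2s$.*

*Proof.* At every point of $I$, the uncentred maximal function of $f$ is at least $1/\kappa$ times the mean of $|f|$ on $K_I$. So (i) follows from the $\mathbb L^2$-boundedness of the Hardy–Littlewood maximal operator. In (ii), the corresponding $I$ are disjoint, have length at least $s/\kappa$, and lie in one interval of length $O(\kappa s)$. ∎

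**Lemma A.2.** *We have $\rho_n^2\gtrsim v/n$.*

*Proof.* Let $\kappa=\min\{(1-\gamma)/2,\,1/(4b+4)\}$ and $\varepsilon=\kappa/n$. Choose $x$ with $\varepsilon x^{b-1}=v/2$, which is possible since $b\ne1$. Then $\mu=(1-\varepsilon)\mu_0+\varepsilon\delta_x$ belongs to $\mathcal D_v$. The laws of the two samples are within total variation $\kappa<1-\gamma$. Moreover,
$$\|g-g_0\|\ge\sqrt{\varepsilon v/(2b+2)}-\varepsilon\sqrt{v/2}\gtrsim\sqrt{v/n}.\qquad∎$$

**Lemma A.3** (Mixtures). *Let $h$ be a random function with finitely many possible values, vanishing where $g_0=0$. Suppose that $g_0+h$ is non-increasing and $0\le g_0+h\le g_0(\cdot/2)$. Let $h'$ be an independent copy and $Z=n\int hh'/g_0$. Assume that*

*(i) $\mathbb Ee^{|Z|}\le C_0$;*

*(ii) $\|h\|^2\ge\Xi$, where $\Xi$ is a sum of independent variables with values in $[0,C_0v/n]$.*

*Then $\mathbb E\Xi\le C\rho_n^2$, where $C$ depends only on $C_0$, $c$ and $\gamma$.*

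*Proof.* We have $|\int h|\le1$. For $\theta\le\min\{1/2,2^{-b}\}$, put
$$\tilde g=g_0+\theta\Big(h-g_0\int h\Big)=\theta(g_0+h)+\Big(1-\theta-\theta\int h\Big)g_0 .$$
This is a non-increasing density. The corresponding law has moment at most $(1+\theta2^b)m(\mu_0)\le v$.

In $\mathbb L^2(1/g_0)$, the operator $\mathbb E[h\otimes h]$ has Hilbert–Schmidt norm $(\mathbb EZ^2)^{1/2}/n$, and $g_0$ is a unit vector. Therefore
$$n\,\mathbb E\Big(\int h\Big)^2\le(\mathbb EZ^2)^{1/2}\le\sqrt{2C_0}.$$
Also $\operatorname{Var}\Xi\le C_0v\,\mathbb E\Xi/n$. By Lemma A.2 we may assume $\mathbb E\Xi\ge A'v/n$ for any fixed constant $A'$. Given $\varepsilon>0$, choose $A$ and then $A'$ so large that the event
$$\Omega=\Big\{n\Big(\int h\Big)^2\le A,\ \ \Xi\ge\mathbb E\Xi/2\Big\}$$
has probability at least $1-\varepsilon$. Since $\|g_0\|^2\le v$, a further increase of $A'$ ensures $\|\tilde g-g_0\|^2\ge\theta^2\,\mathbb E\Xi/4$ on $\Omega$.

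Mix the laws of the sample under $\tilde g$, conditionally on $\Omega$. Let $\Omega'$ be the corresponding event for $h'$. The $\chi^2$-divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E\Big[\Big(1+\theta^2\Big(\frac Zn-\int h\int h'\Big)\Big)^n\,\Big|\,\Omega\cap\Omega'\Big]\le(1-\varepsilon)^{-2}e^{\theta^2A}C_0^{\theta^2},$$
where we used Jensen's inequality. Choosing $\varepsilon$ and then $\theta$ small makes the total variation distance less than $1-\gamma$. Hence $\rho_n^2\gtrsim\theta^2\,\mathbb E\Xi$. ∎

### B Proofs for Section 5

#### B.1 One-sided displacements

*Proof of Lemma 5.1.* By Lemmas 2.2 and A.2, it suffices to consider flat $j$ with $\lambda_j\le y_j/6$. The interval $\tilde A_j=(y_j-2\lambda_j,y_j+2\lambda_j)$ has endpoint ratio at most $2$ and is not quiet. Thus
$$\nu_0(\tilde A_j)>4\beta_j,\qquad\text{where }\beta_j=\tfrac18\sqrt{z_j/(n\lambda_j)}.$$
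Say that $j$ is of *left type* if $\nu_0((y_j-2\lambda_j,y_j])\ge2\beta_j$. Otherwise it is of *right type*, and $\nu_0((y_j,y_j+2\lambda_j))\ge2\beta_j$. For the two types define, respectively,
$$f_j=\begin{cases}\max\{g_0,\,g_0(y_j)+\beta_j\}&\text{on }(0,y_j),\\ g_0+\beta_j&\text{on }[y_j,y_{j+1}),\\ g_0&\text{on }[y_{j+1},\infty),\end{cases}\qquad f_j=\begin{cases}g_0&\text{on }(0,y_{j-1}),\\ g_0-\beta_j&\text{on }[y_{j-1},y_j),\\ \min\{g_0,\,g_0(y_j)-\beta_j\}&\text{on }[y_j,\infty).\end{cases}$$
In both cases $f_j$ is non-increasing, $0\le f_j\le g_0(\cdot/2)$ and $|f_j-g_0|\le\beta_j\mathbb 1_{\tilde A_j}$. Moreover $g_0\ge z_j/4$ wherever $f_j\ne g_0$. For the right type this uses $g_0(y_j)\ge2\beta_j$. Hence
$$|f_j-g_0|\le\sqrt{g_0/(n\lambda_j)}\;\mathbb 1_{\tilde A_j}.\tag{B.1}$$

Fix a finite set of indices of one type, and let $\|\alpha\|_2$ be the Euclidean norm of the $\alpha_j$ over this set. Let $\xi_j$ be independent Bernoulli variables with means $\pi_j=\alpha_j/\|\alpha\|_2$. Let $g_0+h$ be the maximum (left type) or the minimum (right type) of $g_0$ and the $f_j$ with $\xi_j=1$. This function is non-increasing, and $|h|=\max_j\xi_j|f_j-g_0|$.

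If $\xi_j=1$, then $|h|\ge\beta_j$ on $A_j$ or on $A_{j-1}$, according to the type. So Lemma A.3(ii) holds with
$$\Xi=\frac1{Cn}\sum_j\xi_j\alpha_j,\qquad\mathbb E\Xi=\frac{\|\alpha\|_2}{Cn}.$$

By (B.1), $|Z|\le\xi^\top M\xi'$, where $M_{jk}=|\tilde A_j\cap\tilde A_k|/\sqrt{\lambda_j\lambda_k}$. By Lemma A.1(i), this Gram matrix has bounded operator norm. So does the matrix $N_{jk}=M_{jk}\mathbb 1\{\lambda_k\ge\lambda_j\}$, because its entries are non-negative and smaller. Since $N_{jk}\le4\sqrt{\lambda_j/\lambda_k}$, Lemma A.1(ii) shows that $N$ has bounded row sums.

Consequently the coordinates of $N\xi'$ are bounded. Those of $N^\top\pi$ are bounded as well, since $\|\pi\|_2=1$. For bounded $x\ge0$ we have $\mathbb Ee^{x\xi_j}\le e^{C\pi_jx}$. Using $M\le N+N^\top$ entrywise and the Cauchy–Schwarz inequality, and then integrating out $\xi$ and $\xi'$ in turn, we get
$$\mathbb Ee^{|Z|}\le\mathbb Ee^{2\xi^\top N\xi'}\le\mathbb Ee^{C\pi^\top N\xi'}\le e^{C'\pi^\top N\pi}\le C''.$$
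Lemma A.3 gives $\|\alpha\|_2\lesssim n\rho_n^2$. The finite set and the type were arbitrary, so the claim follows. ∎

#### B.2 A cascade with prescribed covariance

*Proof of Lemma 5.2.* Classify the boxes by their lattice, their level modulo $4$, and the positions of $K$ and $K'$. There are boundedly many classes, so it suffices to treat one of them. We index its boxes with $t_Q>0$ by their intervals $I$. Any two of these intervals are disjoint, or one lies in a sixteenth of the other.

Put $p_I=\nu_0(K)$, $p_I'=\nu_0(K')$ and
$$u_I=\frac{\mathbb 1_{K'}}{p_I'}-\frac{\mathbb 1_K}{p_I},\qquad\psi_I(y)=\int_{(y,\infty)}u_I\,d\nu_0 .$$
Then $0\le\psi_I\le\mathbb 1_I$ almost everywhere, and $\psi_I=1$ between $K$ and $K'$. Thus $\|\psi_I\|^2\asymp\omega_I|I|$.

Let $\eta_I$ be independent centred two-point variables with values in $[-p_I',p_I]$. Any variance in $[0,p_Ip_I']$ can be realised in this way. Then
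$$\nu=\prod_I(1+\eta_Iu_I)\,\nu_0$$
is a positive measure. The product $\prod_{I'\supsetneq I}(1+\eta_{I'}u_{I'})$ has a constant value $W_I$ on $I$. Telescoping gives
$$h(y):=\nu((y,\infty))-g_0(y)=\sum_I\zeta_I\psi_I(y),\qquad\zeta_I=W_I\eta_I .$$

The $\zeta_I$ are centred and uncorrelated. Indeed, if $I$ does not contain $I'$, then $\eta_I$ is independent of $(W_I,W_{I'},\eta_{I'})$. Moreover,
$$\mathbb E\zeta_I^2=\mathbb EW_I^2\cdot\operatorname{Var}\eta_I,\qquad\mathbb EW_I^2\ge(\mathbb EW_I)^2=1.$$
Since $t_Q\le E_Q$, we can choose the variances of the $\eta_I$, from the largest intervals downwards, so that
$$\mathbb E\zeta_I^2=\frac{t_Q}{\omega_I|I|}\qquad\text{for every }I.$$
It follows that $\mathbb E\|h\|^2=\sum_I\mathbb E\zeta_I^2\,\|\psi_I\|^2\asymp\sum_Qt_Q$.

The restrictions of $h$ to the maximal intervals $I_*$ are independent, and $h=0$ outside these intervals. The cascade preserves the mass of each $I_*$. So on $I_*$ we have $|h|\le\nu_0(I_*)$ and $g_0+h\le g_0(\inf I_*)\le g_0(\cdot/2)$. Since $I_*$ lies in a quiet $\hat A_j$ with $j$ flat,
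$$\int_{I_*}h^2y^b\,dy\lesssim\frac{\alpha_j}{n}\lesssim\frac vn,\qquad\Big|n\int_{I_*}\frac{hh'}{g_0}\Big|\le2 .$$
Thus Lemma A.3(ii) holds with $\Xi=\|h\|^2$. Also, $Z$ is a sum of independent centred variables bounded by $2$. As $e^x\le1+x+2x^2$ for $|x|\le2$, we obtain $\mathbb Ee^{\pm Z}\le\exp(2\,\mathbb EZ^2)$.

It remains to bound $\mathbb EZ^2$. Put $\tau_I=nt_Q/a_Q$, so that $\sum\tau_I^2\le1$ and $n\,\mathbb E\zeta_I^2=\tau_Ig_0(\inf I)/|I|$. For $I'\subset I$ we have $\int\psi_I\psi_{I'}/g_0\le2|I'|/g_0(\inf I)$. Hence
$$\mathbb EZ^2=n^2\sum_{I,I'}\mathbb E\zeta_I^2\,\mathbb E\zeta_{I'}^2\Big(\int\frac{\psi_I\psi_{I'}}{g_0}\Big)^2\le8\sum_{I'\subset I}\tau_I\tau_{I'}\frac{|I'|}{|I|}.$$
Consider the pairs with $|I'|=16^{-k}|I|$. Each $I$ occurs in at most $16^k$ of them, and each $I'$ in at most one. By the Cauchy–Schwarz inequality they contribute at most $4^{-k}$ to the last sum. So $\mathbb EZ^2\le11$, and Lemma A.3 completes the proof. ∎

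## References

- Balakrishnan, S. and Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Ann. Statist.* 47.
- Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.
- Birgé, L. (1989). The Grenander estimator: a nonasymptotic approach. *Ann. Statist.* 17.
- Brenner Miguel, S., Comte, F. and Johannes, J. (2021). Spectral cut-off regularisation for density estimation under multiplicative measurement errors. *Electron. J. Stat.* 15.
- Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.* 35.
- Cator, E. (2011). Adaptivity and optimality of the monotone least-squares estimator. *Bernoulli* 17.
- Chhor, J. and Carpentier, A. (2021). Goodness-of-fit testing for Hölder-continuous densities: sharp local minimax rates. arXiv:2109.04346.
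- Diakonikolas, I., Kane, D. and Nikishkin, V. (2015). Testing identity of structured distributions. *Proc. SODA*.
- Han, Q., Sen, B. and Shen, Y. (2022). High dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. *Ann. Statist.* 50.
- Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Johannes, J. and Neubert, B. (2025). Goodness-of-fit testing from observations with multiplicative measurement error. arXiv:2512.01838.
- Kahane, J.-P. and Peyrière, J. (1976). Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.* 22.
- Schluttenhofer, S. and Johannes, J. (2020). Adaptive minimax testing for circular convolution. arXiv:2007.06388.
- Shapiro, H. S. (1975). Majorant problems for Fourier coefficients. *Quart. J. Math.* 26.
- Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.* 46.
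- Vardi, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. *Biometrika* 76.
- Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Ann. Statist.* 47.
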